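# Learning mixtures of Markov trees from incomplete ratings with a nearly linear number of users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that each user's valuations of $n$ items are drawn from a mixture of $K$ Markov trees, and that each valuation is revealed independently with a known probability $p$. We ask how many users are needed to learn the joint law of all $n$ valuations within total variation $\varepsilon$. For fixed $K$ and a fixed rating scale, we prove that $O(n(\log n)^{4K-1}p^{-O(K^3)}\varepsilon^{-2})$ users suffice. When $p$ and $\varepsilon$ are also fixed, $O(n\log n)$ users suffice, as for one fully observed tree. The trees are unknown and may all differ, and no separation, rank, positivity or degree condition is imposed. With at least three rating values and small $\varepsilon$, $\Omega(np^{-K}\varepsilon^{-2})$ users are necessary. The upper bounds come from a new inequality: however the items are divided into blocks, the distance between two mixtures is controlled by their marginals on $O(K^3)$ blocks at a time. The inequality extends to bounded treewidth, but fails for general Ising models. Our estimator is not computationally efficient, and we give a statistical query lower bound as evidence that this is unavoidable.**

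Keywords: Collaborative Filtering, Markov Trees, Mixture Models, Missing Data, Sample Complexity

## I. Introduction

A recommender system sees a small part of each user's opinions and must infer the rest. Tomozei, Massoulié and Marbach [1] proposed to model the opinions by a mixture of Markov trees [2], [3], with one tree for each profile of users. Their guarantee concerns the clustering step, under a planted partition model with independent conflicts. It leaves open whether the mixture itself can be learned from the ratings.

Fitting the law of the *observed* records is a routine statistical problem. The difficulty is extrapolation. If a user reveals each of $n$ valuations with probability $p$, a complete record has probability $p^n$. Two mixtures might therefore produce almost the same records while describing very different populations. For Ising models this does happen, even when only one percent of the ratings is missing (Proposition 1).

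We show that it cannot happen for mixtures of a fixed number $K$ of Markov trees. On a fixed scale of at least three values, the number of users needed for a small total variation error $\varepsilon$ lies between constant multiples of

$$\frac{n}{p^{K}\varepsilon^2}\qquad\text{and}\qquad\frac{n(\log n)^{4K-1}}{p^{O(K^3)}\varepsilon^2}.$$

The number of profiles thus affects the exponent of $1/p$, but not those of $n$ and $1/\varepsilon$. A second argument gives $O(n\log n)$ for fixed $p$ and $\varepsilon$. That order is already necessary for one fully observed binary tree (see [5]). Throughout, the set of rated items is independent of the valuations and has a known law.

In section II we state the learning theorem and derive it from an inequality between a signed mixture and its marginals. In section III we construct one ordering of the items that suits all the trees at once. In section IV we use it to prove the inequality. Section V contains the lower bounds. Our results concern the number of users, not running time, and the constants are far from practical. We do not determine the exact exponent of $1/p$.

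## II. Mixtures of Markov Trees

One tree can be learned from a nearly linear number of complete samples [4], [5]. For mixtures, the closest results are those of Anandkumar et al. [6] and Gordon et al. [7]. They recover the components from complete samples, under rank or separation conditions and restrictions on the graphs. Missing entries have been treated for the structure of a single graphical model [8], [9], [10], and for mixtures of point masses [11]. We know of no earlier nearly linear bound for unrestricted mixtures of trees with missing entries.

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of items, and let $\Sigma$ be a set of $q\ge2$ rating values. Fix $w\ge1$. A law on $\Sigma^V$ has *width at most $w$* if it is a product of non-negative functions of the cliques of a graph of treewidth at most $w$. Markov trees are the case $w=1$. Let $\mathcal M_{K,w}$ be the class of mixtures of $K$ such laws, each with its own graph.

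For a signed measure $\sigma$, write $\|\sigma\|=\sum_x|\sigma(x)|$. Thus $\|P-Q\|$ is twice the total variation distance. Write $\sigma_U$ for the marginal of $\sigma$ on those of its coordinates that lie in $U$. Given a partition of $V$ into $B$ blocks, possibly empty, set

$$\|\sigma\|_r=\mathbb E\,\|\sigma_U\|,$$

where $U$ is the union of $r$ blocks drawn independently and uniformly. This is non-decreasing in $r$, and $\|\sigma\|_0=|\sum_x\sigma(x)|$. For $m\ge1$ we use the constants

$$D=15m^2(w+1),\qquad r=(m-1)D,\qquad\theta=8^{1-m}.\tag{1}$$

*Theorem 1:* Let $\sigma=\sum_{i=1}^m\alpha_iT_i$, where the $\alpha_i$ are real and the laws $T_i$ have width at most $w$. For every partition of $V$ into $B$ blocks,

$$\|\sigma\|\le\big(3D\log_2(2n)\big)^{m-1}B^{r}\,\|\sigma\|_r.\tag{2}$$

If $\sum_i|\alpha_i|\le1$, then also

$$\|\sigma\|\le C_m\,B^{2r}\,\|\sigma\|_r^{\theta},\tag{3}$$

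where $C_m$ depends only on $m$.

Inequality (2) is linear, and (3) does not involve $n$. Neither involves $q$ or any parameter of the $T_i$. The proof occupies sections III and IV.

Each of $N$ independent users draws $X\sim P$ and, independently, a set $S$ from a known law $\mu$. We observe the *record* $(S,X_S)$, whose law we denote by $P^\mu$.

Take $m=2K$ in (1), so that $r\le120K^3(w+1)$. Call $\mu$ *$B$-spread* if $S$ can be coupled so as to contain the union of $r$ independent uniform blocks of a partition into $B$ blocks. The partition may be random, independently of the block indices. There are three main examples.

- Items are rated independently, each with probability at least $p$. Take $B=\lceil r/p\rceil$ and assign items to blocks independently and uniformly. Any $r$ given blocks then contain each item independently with probability at most $p$.
- Each user rates a uniform set of $s\ge r$ items. Cut a random permutation into $B=\lceil n/\lfloor s/r\rfloor\rceil$ blocks of size at most $s/r$.
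- The items are divided arbitrarily among $B$ providers, and each user rates the catalogues of $r$ random providers.

We use the minimum distance estimator of Yatracos [12].

---

**Algorithm 1** Minimum distance fit to the records

1: Let $\mathcal A$ consist of the sets $\{(S,y):Q^\mu(S,y)>Q'^\mu(S,y)\}$, for $Q,Q'\in\mathcal M_{K,w}$.

2: Let $F(A)$ be the fraction of records that lie in $A$.

3: Return $\hat P\in\mathcal M_{K,w}$ minimizing $\max_{A\in\mathcal A}|\hat P^\mu(A)-F(A)|$ to within $1/N$.

---

*Theorem 2:* Let $\mu$ be $B$-spread. Suppose that $\|P-Q\|\le\delta\le2$ for some $Q\in\mathcal M_{K,w}$, and put

$$e_N=\delta+\sqrt{q^{w+1}n\log n\,/\,N}.$$

With $r,\theta$ given by (1) for $m=2K$, and $C$ depending only on $K$ and $w$,

$$\mathbb E\|\hat P-P\|\le C\min\Big\{(\log n)^{2K-1}B^r\,e_N,\ \ B^{2r}e_N^{\theta}\Big\}.$$

Taking $\delta=0$, $w=1$ and $B=\lceil r/p\rceil$ gives the upper bounds of the introduction. The theorem also answers every prediction query. For any set $U$ of known ratings, of any size, and any item $v$, the conditional laws of $X_v$ given $X_U$ under $P$ and $\hat P$ are within $2\|\hat P-P\|$ on average over $X_U\sim P_U$.

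*Proof:* A law of width at most $w$ is a Bayesian network with at most $w$ parents per item, as one sees from a chordal completion. There are at most $(n+1)^{2Kwn}$ choices of parent sets for a pair $Q,Q'$. For each choice, $Q^\mu(S,y)-Q'^\mu(S,y)$ is a polynomial of degree at most $n+1$ in $\nu=2K(nq^{w+1}+1)$ parameters.

By Warren's bound [13], $s\ge\nu$ such polynomials have at most $(8e(n+1)s/\nu)^\nu$ sign patterns. So if $\mathcal A$ shatters $s\ge\nu$ records, then

$$2^s\le(n+1)^{2Kwn}\big(8e(n+1)s/\nu\big)^\nu .$$

Hence $\mathcal A$ has VC dimension $d=O(\nu\log n)$.

The minimum distance estimator has expected $L^1$ error at most three times the approximation error, plus $O(\sqrt{d/N})$ [12]. Thus $\mathbb E\|\hat P^\mu-Q^\mu\|\le Ce_N$.

Let $\sigma=(\hat P-Q)/2$. Since $\mu$ is $B$-spread, the average of $\|\sigma\|_r$ over the partition is at most $\mathbb E_S\|\sigma_S\|=\|\hat P^\mu-Q^\mu\|/2$. Apply Theorem 1, with Jensen's inequality for (3), and add $\|P-Q\|$. ∎

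## III. Common Orderings

Each tree has an ordering in which every item depends on one earlier item, but these orderings differ between trees. Daskalakis and Pan [14] found a common ordering with bounded dependence for two trees. We need one for any number of graphs. It must also survive conditioning, and have logarithmic depth.

*Lemma 1:* Let $G_1,\dots,G_m$ be graphs on $V$ of treewidth at most $w$. There is a partition of $V$ into a sequence of $L\le D\log_2(2n)$ layers, and for each $v$ a set $\mathrm{pa}(v)$ of fewer than $D$ items in earlier layers, with the following property.

List the layers in sequence, in any order within each layer. For any $v$ and $i$, let $\Gamma$ be the component of $v$ in the subgraph of $G_i$ induced by $v$ and the later items. Then every $G_i$-neighbour of $\Gamma$ outside $\Gamma$ lies in $\mathrm{pa}(v)$.

We use the separator theorem of Robertson and Seymour [15]. Let a graph on $Y$ have treewidth at most $w$, and let $Z\subseteq Y$. Then $Y=Y_1\cup Y_2$, where $|Y_1\cap Y_2|\le w+1$, no edge joins $Y_1\setminus Y_2$ to $Y_2\setminus Y_1$, and each $Y_j$ contains at least a third of $Z$. Put $b=(4m+1)(w+1)$.

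---

**Algorithm 2** Simultaneous dissection of $G_1,\dots,G_m$

1: Set $A_0=V$, and $A_\ell=\emptyset$ for $\ell\ge1$. For all $\ell\ge0$ and $i$, let the list $\mathcal P_{\ell,i}$ consist of the single piece $V$.

2: **while** a piece $Y$ of some $\mathcal P_{\ell,i}$ has $|Y\cap A_\ell|\ge3b$ **do**

3: Apply the separator theorem to $G_i[Y]$ and $Z=Y\cap A_\ell$. Replace $Y$ by $Y_1,Y_2$ in $\mathcal P_{\ell,i}$.

4: Add $Y_1\cap Y_2$ to each of $A_1,\dots,A_{\ell+1}$.

5: **end while**

---

*Proof:* At all times the sets $A_\ell$ are nested. Every vertex and edge of $G_i$ lies in a piece of $\mathcal P_{\ell,i}$, and a vertex lying in two pieces belongs to $A_{\ell+1}$.

We first prove termination. Consider any moment of the run, and write $a_\ell=|A_\ell|$. Suppose that $\mathcal P_{\ell,i}$ has been split $s\ge1$ times. Each of its $s+1$ pieces held at least $b$ elements of $A_\ell$ when it was created, and $A_\ell$ only grows. Each split duplicates at most $w+1$ vertices. Therefore

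$$(s+1)b\le a_\ell+(w+1)s,$$

which gives $s\le a_\ell/(4m(w+1))$.

The separators used in the $m$ lists of index $\ell$ thus contain at most $a_\ell/4$ vertices in total. It follows that

$$a_{\ell+1}\le\tfrac14\sum_{j\ge\ell}a_j .$$

Only finitely many $a_j$ are non-zero, so we may show $a_{\ell+1}\le a_\ell/2$ by downward induction. The induction hypothesis gives $\sum_{j>\ell}a_j\le2a_{\ell+1}$, and hence $a_{\ell+1}\le a_\ell/4+a_{\ell+1}/2$, as required. So $A_\ell$ is always empty for $\ell>\log_2n$. The total number of splits is bounded, and the algorithm stops.

Say that $v$ has level $\ell$ if $v\in A_\ell\setminus A_{\ell+1}$ at the end. Such a $v$ lies in a unique piece $Y_i(v)$ of $\mathcal P_{\ell,i}$. Set

$$F(v)=A_\ell\cap\bigcup_iY_i(v),\qquad\text{so that}\qquad|F(v)|<3bm\le D.$$

Among distinct items of one level, the relation $u\in F(v)$ is symmetric and has degree less than $D$. Colour it properly with $D$ colours. The layers are the colour classes, listed by decreasing level. Let $\mathrm{pa}(v)$ consist of the elements of $F(v)$ in earlier layers.

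Let $v$ have level $\ell$. Its component $\Gamma$ avoids $A_{\ell+1}$, so each vertex of $\Gamma$ lies in only one piece of $\mathcal P_{\ell,i}$. Since every edge lies in a piece, $\Gamma$ and its neighbours all lie in $Y_i(v)$. A neighbour outside $\Gamma$ precedes $v$, so it belongs to $A_\ell$, and hence to $F(v)$. The colouring excludes it from the layer of $v$. It is therefore in $\mathrm{pa}(v)$. ∎

## IV. Component Elimination

We remove one component at a time by subtracting a conditional probability. Chen and Moitra [16] used such an induction for mixtures of product distributions, one coordinate at a time, with a loss polynomial in $n$. Here each step treats all the items whose parents lie in the same few blocks.

Apply Lemma 1 to the graphs of $T_1,\dots,T_m$. A *type* is a tuple $\beta\in\{1,\dots,B\}^D$, and $U_\beta$ denotes the union of its blocks. There are $J=B^D$ types. Give each item $t$ a type $\beta(t)$ such that

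$$\{t\}\cup\mathrm{pa}(t)\subseteq U_{\beta(t)}.$$

Sort each layer by type, and renumber the items in the resulting order. The items of one layer and one type form an interval, which we call a *group*. Each type has at most $L$ groups.

Call a law on a prefix of the coordinates *local* if, for every coordinate $t$ and every set $W$ of coordinates not containing $t$,

$$X_t\ \text{is independent of}\ X_{<t}\ \text{given}\ X_{\mathrm{pa}(t)\cup W}.\tag{4}$$

Each $T_i$ is local. Indeed, given $X_{\mathrm{pa}(t)}$, the component $\Gamma$ of Lemma 1 is independent of all other items, and further conditioning on either side preserves this. It is immediate from (4) that locality is preserved by passing to a shorter prefix, and by conditioning on the values of any coordinates.

We prove both inequalities for combinations $\sigma=\sum_{i=1}^k\alpha_iT_i$ of $k$ arbitrary local laws on a common prefix, by induction on $k$. The ordering, the parent sets and $D$ stay fixed. For $k=1$ we have $\|\sigma\|=\|\sigma\|_0$.

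For $k\ge2$, let $U$ be the union of $(k-2)D$ random blocks. Then

$$\sum_\beta\mathbb E\|\sigma_{U_\beta\cup U}\|=J\,\|\sigma\|_{(k-1)D}.\tag{5}$$

Let $\pi_{i,t}$ be the conditional law of $X_t$ given $X_{\mathrm{pa}(t)}$ under $T_i$, chosen arbitrarily on null events. We write $\sigma(x_{\le t})$ for the marginal on a prefix, so that $T_i(x_{\le t})=T_i(x_{<t})\,\pi_{i,t}(x_t)$.

### A. The linear inequality

We show that $\|\sigma\|\le(3LJ)^{k-1}\|\sigma\|_{(k-1)D}$. For $k=m$ this gives (2).

For a group $g$ of type $\beta$, put $\pi_{i,g}=\prod_{t\in g}\pi_{i,t}$. This is a probability kernel that involves only coordinates in $U_\beta$. Define

$$\Delta_g(x_{\le g})=\sigma(x_{\le g})-\sigma(x_{<g})\,\pi_{1,g}=\sum_{i=2}^k\alpha_iT_i(x_{<g})\,(\pi_{i,g}-\pi_{1,g}).\tag{6}$$

The first expression gives $\|\sigma_{\le g}\|\le\|\sigma_{<g}\|+\|\Delta_g\|$. Hence

$$\|\sigma\|\le\|\sigma\|_0+\sum_g\|\Delta_g\|.$$

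Slice $\Delta_g$ by fixing the values of all its coordinates in $U_\beta$. On each slice, the differences $\pi_{i,g}-\pi_{1,g}$ are constants. The slice is therefore a combination of $k-1$ local laws, namely the conditioned prefixes of $T_2,\dots,T_k$. (A component for which the conditioning event is null contributes nothing.) Applying the induction hypothesis and summing over slices gives

$$\|\Delta_g\|\le(3LJ)^{k-2}\,\mathbb E\|(\Delta_g)_{U_\beta\cup U}\|.$$

If $W\supseteq U_\beta$, marginalization to $W$ commutes with multiplication by $\pi_{1,g}$. The first expression in (6) then gives $\|(\Delta_g)_W\|\le2\|\sigma_W\|$. Sum over groups and use (5):

$$\|\sigma\|\le\big(1+2LJ(3LJ)^{k-2}\big)\|\sigma\|_{(k-1)D}\le(3LJ)^{k-1}\|\sigma\|_{(k-1)D}.\qquad∎$$

### B. The dimension-free inequality

To remove $L$, we add the increments as a martingale. We stop when the accumulated conditional Hellinger distances become large, as in the theory of Hellinger processes [17].

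Let $|\alpha|=\sum_i|\alpha_i|$ and $\theta_k=8^{1-k}$. We show that

$$\|\sigma\|\le C_kJ^{2(k-1)}\,|\alpha|^{1-\theta_k}\,\|\sigma\|_{(k-1)D}^{\theta_k}.\tag{7}$$

For $k=m$ this gives (3). Below, $C$ denotes constants depending only on $k$.

Put $A=C_{k-1}J^{2(k-2)}\ge1$ and $\gamma=\theta_{k-1}$. Let $\sigma^\lambda$ be finitely many combinations of $k-1$ local laws, with coefficient vectors $\alpha^\lambda$. The induction hypothesis and Hölder's inequality give

$$\sum_\lambda\|\sigma^\lambda\|\le A\Big(\sum_\lambda|\alpha^\lambda|\Big)^{1-\gamma}\Big(\mathbb E\sum_\lambda\|\sigma^\lambda_U\|\Big)^{\gamma}.\tag{8}$$

By homogeneity, assume $|\alpha|=1$. Take any $\eta\in(0,1]$ with $\eta\ge\|\sigma\|_{(k-1)D}$. By (5), $\mathbb E\|\sigma_{U_\beta\cup U}\|\le J\eta$ for each $\beta$. Set

$$h^{ij}_t=\sum_{a\in\Sigma}\Big(\sqrt{\pi_{i,t}(a)}-\sqrt{\pi_{j,t}(a)}\Big)^2,\qquad h_t=\sum_{i<j}h_t^{ij},\qquad R=k^2\log(k^2/\eta)\ge1 .$$

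The first two are functions of $x_{\mathrm{pa}(t)}$.

Let $E_\beta$ be the event that the sum of $h_t$ over the items of type $\beta$ exceeds $R$. Let $I_t$ indicate that the sum of $h_s$ over the items $s\le t$ of type $\beta(t)$ is at most $R$. Then $E_\beta$ depends only on $x_{U_\beta}$, and $I_t$ depends only on the coordinates of $U_{\beta(t)}$ before $t$. Moreover,

$$\sum_{t:\,\beta(t)=\beta}I_th_t\le R.\tag{9}$$

*Step 1: on $E_\beta$, one component is negligible.* In this step, sums and products over $t$ run over type $\beta$. Put $\Pi_i=\prod_t\pi_{i,t}(x_t)$, a function of $x_{U_\beta}$.

Under $T_i$, the factor $e^{h_t^{ij}/2}\sqrt{\pi_{j,t}/\pi_{i,t}}$ has conditional mean $e^{h_t^{ij}/2}(1-h_t^{ij}/2)\le1$ given the past. Markov's inequality for the product of these factors gives

$$T_i\Big(\Pi_j\ge\Pi_i,\ \sum_th_t^{ij}\ge2R/k^2\Big)\le e^{-R/k^2}=\eta/k^2 .$$

Every value $y$ of $x_{U_\beta}$ in $E_\beta$ lies in this event for some ordered pair $(i,j)$. Hence

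$$\sum_{y\in E_\beta}\min_iT_i(X_{U_\beta}=y)\le\eta.$$

From each slice $y$ of $\sigma\mathbf 1_{E_\beta}$, delete a component attaining the minimum. The deleted part has norm at most $\eta$. Applying (8) to what remains gives

$$\|\sigma\mathbf 1_{E_\beta}\|\le\eta+A(J\eta+\eta)^\gamma\le3AJ\eta^\gamma.\tag{10}$$

*Step 2: the weighted increments are small.* Fix a reference component $j$, and define

$$\Delta_t(x_{\le t})=\sigma(x_{\le t})-\sigma(x_{<t})\,\pi_{j,t}=\sum_{i\ne j}\alpha_iT_i(x_{<t})\,(\pi_{i,t}-\pi_{j,t}).$$

Let $\pi_t^+$ and $\pi_t^-$ be the pointwise maximum and minimum of the $\pi_{i,t}$. Put $\rho_t=(\pi_t^+-\pi_t^-)/\pi_t^+$, with $0/0=0$. Then

$$|\pi_{i,t}-\pi_{j,t}|\le\rho_t\pi_t^+,\qquad\sum_a\pi_t^+\rho_t^2\le4\sum_a\Big(\sqrt{\pi_t^+}-\sqrt{\pi_t^-}\Big)^2\le4h_t.\tag{11}$$

We claim that

$$\Phi:=\sum_t\|I_t\rho_t\Delta_t\|\le CAJ^2\eta^{3\gamma/8}.\tag{12}$$

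Consider only the items $t$ of one type $\beta$. Slice each $I_t\rho_t\Delta_t$ by its coordinates in $U_\beta$. Every slice is a combination of $k-1$ local laws. By (9) and (11), the coefficient masses of all these slices sum to at most

$$\sum_i|\alpha_i|\,\mathbb E_{T_i}\sum_t4I_th_t\le4R .$$

Now let $W\supseteq U_\beta$, and define

$$g_t=I_t\rho_t\,\mathrm{sign}\big((\Delta_t)_W\big),\qquad G=\sum_t\Big(g_t(x_{\le t})-\sum_a\pi_{j,t}(a)\,g_t(x_{<t},a)\Big).$$

The function $G$ depends only on $x_W$. The norms of the $W$-marginals of the slices sum to

$$\sum_t\sum_{x_{\le t}}g_t\Delta_t=\sum_x\sigma(x)G(x).$$

Under each $T_i$, (9) and (11) show that $G$ is a centred martingale of variance at most $4R$, plus a drift of absolute value at most $4R$. So $\mathbb E_{T_i}G^2\le36R^2$. Since $|\sigma_W|\le\sum_i|\alpha_i|(T_i)_W$, the Cauchy–Schwarz inequality gives

$$\sum_x\sigma(x)G(x)\le6R\,\|\sigma_W\|^{1/2}.$$

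Take $W=U_\beta\cup U$ and average over $U$. By (8), type $\beta$ contributes at most $6AR(J\eta)^{\gamma/2}$ to $\Phi$. Summing over types and using $R\eta^{\gamma/8}\le C$ proves (12).

*Step 3: adding the increments.* Let $M=\sum_i|\alpha_i|T_i$ and $\Lambda=\eta^{-\gamma/8}$. Work under $T_j$, and put

$$f_t=\frac{\sigma(x_{\le t})}{T_j(x_{\le t})},\qquad I'_t=I_t\,\mathbf 1\{M(x_{<t})\le\Lambda T_j(x_{<t})\},$$

$$\xi_t=I'_t\,(f_t-f_{t-1})=\frac{I'_t\,\Delta_t}{T_j(x_{\le t})}.$$

The large jumps satisfy $\mathbb E\sum_t|\xi_t|\mathbf 1\{\rho_t>1/2\}\le2\Phi$.

Consider the small jumps $\xi'_t=\xi_t\mathbf 1\{\rho_t\le1/2\}$. When $\rho_t\le1/2$ we have $\pi_t^+\le2\pi_{j,t}$, so $\Delta_t$ vanishes wherever $\pi_{j,t}$ does. Also $\sum_a\Delta_t(x_{<t},a)=0$. Therefore

$$\mathbb E(\xi'_t\mid x_{<t})=-\frac{I'_t}{T_j(x_{<t})}\sum_{a:\,\rho_t(a)>1/2}\Delta_t(x_{<t},a).$$

The absolute values of these drifts have expected sum at most $2\Phi$.

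When $I'_t=1$ and $\rho_t\le1/2$, we have

$$|\Delta_t|\le M(x_{<t})\,\rho_t\pi_t^+\le2\Lambda\rho_t\,T_j(x_{\le t}).$$

Thus $\mathbb E\sum_t\xi_t'^2\le2\Lambda\Phi$. Orthogonality of martingale increments now gives

$$\mathbb E\Big|\sum_t\xi_t\Big|\le4\Phi+\sqrt{2\Lambda\Phi}.$$

Let $\Omega_j$ be the set where $T_j>0$ and every $I'_t$ equals $1$. On this set $\sigma/T_j=f_0+\sum_t\xi_t$, and $|f_0|=\|\sigma\|_0\le\eta$. By (12),

$$\|\sigma\mathbf 1_{\Omega_j}\|\le\eta+4\Phi+\sqrt{2\Lambda\Phi}\le CAJ^2\eta^{\gamma/8}.\tag{13}$$

Finally, consider the set of points outside all the $E_\beta$ and all the $\Omega_j$. There every $I_t$ equals $1$. So for each $j$, either $T_j$ vanishes or the ratio $M(x_{\le t})/T_j(x_{\le t})$ exceeds $\Lambda$ at some time. Under $T_j$, this ratio is a non-negative supermartingale starting at $1$. The set therefore has $T_j$-measure at most $1/\Lambda$ for every $j$, and hence $|\sigma|$-measure at most $\eta^{\gamma/8}$.

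Adding (10) over types and (13) over $j$ yields $\|\sigma\|\le CAJ^2\eta^{\gamma/8}$. Let $\eta$ decrease to $\|\sigma\|_{(k-1)D}$. This proves (7) and completes the proof of Theorem 1. ∎

## V. Lower Bounds

We first show that the factor $n/\varepsilon^2$ must be multiplied by a power of $1/p$ that grows with $K$. The proof uses Assouad's method [12] with moment matching.

*Theorem 3:* Let $q\ge3$ and $n\ge Kw+1$, and let each item be rated independently with probability $p$. Every estimator satisfies

$$\sup_{P\in\mathcal M_{K,w}}\mathbb E\|\hat P-P\|\ge c\,\min\Big\{1,\sqrt{n/(Np^{Kw})}\Big\},$$

where $c>0$ depends only on $K$ and $w$.

*Proof:* Form $g=\lfloor n/(Kw+1)\rfloor$ sites. Each has one selector item and $K$ cells of $w$ items. Unused items are constant. Draw $\tau$ uniformly from $\{1,\dots,g\}$, and give selector $\ell$ the value $\mathrm{sign}(\tau-\ell)$. The selectors form a Markov chain. At sites $\ell\ne\tau$, all cell items equal $1$.

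At site $\ell=\tau$, component $i$ fills the cells independently. Each cell has the law $2^{-w}(1+u_{i\ell}\chi)$ on $\{\pm1\}^w$, where $\chi$ is the product of its entries and

$$u_{i\ell}=\tfrac12\cos(\phi_\ell+2\pi i/K).$$

Each component has width at most $w$. Give the components equal weights.

The moment $K^{-1}\sum_iu_{i\ell}^s$ does not depend on $\phi_\ell$ for $s<K$. For $s=K$, it is a constant plus $2^{1-2K}\cos K\phi_\ell$. Given $\delta\le2^{1-2K}$ and signs $\omega_\ell$, choose $\phi_\ell$ so that this last term equals $\omega_\ell\delta$.

Flipping $\omega_\ell$ changes the law of the cells, given $\tau=\ell$, by $\pm2\delta\,2^{-Kw}$ times the product of all $Kw$ entries. This change vanishes in every proper marginal. Each atom has mass at least $2^{-Kw-K}$. So even if $\tau$ is disclosed, the flip changes the law of one record by relative entropy at most $2^{K+2}\delta^2p^{Kw}/g$.

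Take $\delta=\min\{2^{1-2K},(g/(2^{K+3}Np^{Kw}))^{1/2}\}$, and let $\omega$ be uniform. By Pinsker's inequality, every guess of $\omega_\ell$ from $N$ records errs with probability at least $1/4$.

The two possible restrictions of $P$ to $\{\tau=\ell\}$ are at distance $2\delta/g$. Each of these $g$ disjoint events therefore contributes at least $\delta/(4g)$ to the expected error. ∎

Next, a small number of parameters does not explain Theorem 2. Ising models on $n$ items can be learned to constant accuracy from $O(n^2)$ complete samples [18]. With missing entries, no polynomial number of users suffices.

*Proposition 1:* Fix $p<1$, and let each item be rated independently with probability $p$. For large $n$, there are Ising models $P,Q$, with unrestricted graphs and weights, such that $\|P-Q\|\ge1$ and $\|P^\mu-Q^\mu\|\le e^{-c\sqrt n}$, where $c=c(p)>0$.

*Proof:* Let $k=\lfloor\sqrt n\rfloor$. Assign each of the weights $a_v=1,2,\dots,2^{k-1}$ to $k$ items, and weight $0$ to the rest. Let $X$ be uniform on $\{0,1\}^n$, let $Y$ be its record, and put $Z=\sum_va_vX_v$.

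With probability at least $1-kp^k$, an item of each non-zero weight is unrated. Given such a record, $Z$ has an independent summand that is uniform on $2^k$ consecutive integers. So the laws of $(Y,Z)$ and $(Y,Z+1)$ are within $\delta=2(2^{-k}+kp^k)$.

Let $s_z=\mathbb P(Z=z)$, and let $\nu_z$ be the law of $Y$ given $Z=z$. The values of $Z$ form an interval starting at $0$, and for $z\ge1$ in it,

$$s_z\|\nu_z-\nu_{z-1}\|\le2\|s_z\nu_z-s_{z-1}\nu_{z-1}\|.$$

Summing over $z$ and using $s_0\le1/2$, we find a $z$ with $\|\nu_z-\nu_{z-1}\|\le4\delta$.

The uniform laws on $\{Z=z\}$ and $\{Z=z-1\}$ have disjoint supports. They are the limits, as $\lambda\to\infty$, of the Ising models proportional to $e^{-\lambda(Z-z)^2}$ and $e^{-\lambda(Z-z+1)^2}$. Take $\lambda$ large. ∎

Finally, we turn to computation. A statistical query of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function to within $\tau$. Averaging over $N$ users corresponds to $\tau\approx N^{-1/2}$. The average correlation method of Feldman et al. [19] shows that polynomially many such queries require nearly $n^2$ users in this sense, even with complete ratings.

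*Proposition 2:* There are $c,\varepsilon_0>0$ such that the following holds for large even $n$. Any algorithm that learns mixtures of two binary Markov trees to error $\varepsilon_0$, with probability $2/3$, from statistical queries of tolerance $\tau$ makes at least $e^{c\tau n}/(8n)$ queries.

*Proof:* For a perfect matching $H$ of $V$, let $P_H$ have density

$$L_H(x)=\frac12\sum_{s=\pm1}\ \prod_{uv\in H}\big(1+s\,x_ux_v/\sqrt n\big)$$

with respect to the uniform law on $\{\pm1\}^n$. This is a mixture of two Markov trees. Under the uniform law, $L_H$ converges in distribution to $e^{-1/4}\cosh(Z/\sqrt2)$, with $Z$ standard normal. So $P_H$ is at distance more than $2\varepsilon_0$ from uniform, for a suitable $\varepsilon_0$.

Suppose that $H\cup H'$ has $j$ components. A monomial occurs in both $L_H$ and $L_{H'}$ only if its support is a union of components containing an even number of edges of $H$. Hence

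$$\mathbb E(L_H-1)(L_{H'}-1)\le\frac j{n^2}+\sum_{a\ge2}\binom ja n^{-a}\le\frac{2j^2}{n^2}.$$

For independent uniform matchings, exposing one edge at a time shows that $j$ is a sum of independent Bernoulli variables with means $1/(2i-1)$, $i\le n/2$. Thus $\mathbb E\,2^j\le n$.

Fix a query. Let $\mathcal H$ be the set of matchings for which its mean exceeds the uniform mean by more than $\tau$, and let $\zeta$ be the fraction of matchings in $\mathcal H$. If $\zeta>0$, then $\mathbb E(2^j\mid H,H'\in\mathcal H)\le n/\zeta^2$. The Cauchy–Schwarz inequality gives

$$\tau^2\le\frac2{n^2}\,\mathbb E(j^2\mid H,H'\in\mathcal H)\le\frac{C\log^2(n/\zeta)}{n^2}.$$

So $\zeta\le ne^{-c\tau n}$. The same holds for deviations of the other sign.

Answer every query by its uniform mean. With fewer than $e^{c\tau n}/(8n)$ queries, these answers are also valid for a random $P_H$ with probability at least $3/4$. The output is then within $\varepsilon_0$ of uniform with probability at least $2/3$, and within $\varepsilon_0$ of $P_H$ with probability at least $2/3-1/4$. These events are disjoint, which is a contradiction. ∎

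## References

[1] D.-C. Tomozei, L. Massoulié, P. Marbach, *Spectral clustering and Markov tree models for collaborative filtering*.

[2] C.K. Chow, C.N. Liu, *Approximating Discrete Probability Distributions with Dependence Trees*, IEEE Trans. on Information Theory 14, 1968.

[3] M. Meilă, M.I. Jordan, *Learning with Mixtures of Trees*, J. Machine Learning Research 1, 2000.

[4] A. Bhattacharyya, S. Gayen, E. Price, N.V. Vinodchandran, *Near-Optimal Learning of Tree-Structured Distributions by Chow-Liu*, Proc. STOC 2021.

[5] C. Daskalakis, Q. Pan, *Sample-Optimal and Efficient Learning of Tree Ising Models*, Proc. STOC 2021.

[6] A. Anandkumar, D. Hsu, F. Huang, S.M. Kakade, *Learning Mixtures of Tree Graphical Models*, Proc. NIPS 2012.

[7] S.L. Gordon, B. Mazaheri, Y. Rabani, L.J. Schulman, *Causal Inference Despite Limited Global Confounding via Mixture Models*, arXiv:2112.11602.

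[8] J. Suzuki, *Forest Learning from Data and its Universal Coding*, arXiv:1808.00566.

[9] L. Hamilton, F. Koehler, A. Moitra, *Information Theoretic Properties of Markov Random Fields, and their Algorithmic Applications*, Proc. NIPS 2017.

[10] S. Goel, D.M. Kane, A.R. Klivans, *Learning Ising Models with Independent Failures*, Proc. COLT 2019.

[11] A. Moitra, M. Saks, *A Polynomial Time Algorithm for Lossy Population Recovery*, Proc. FOCS 2013.

[12] L. Devroye, G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[13] P.W. Goldberg, M.R. Jerrum, *Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers*, Machine Learning 18, 1995.

[14] C. Daskalakis, Q. Pan, *Square Hellinger Subadditivity for Bayesian Networks and its Applications to Identity Testing*, Proc. COLT 2017.

[15] N. Robertson, P.D. Seymour, *Graph Minors II: Algorithmic Aspects of Tree-Width*, J. Algorithms 7, 1986.

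[16] S. Chen, A. Moitra, *Beyond the Low-Degree Algorithm: Mixtures of Subcubes and Their Applications*, Proc. STOC 2019.

[17] J. Jacod, A.N. Shiryaev, *Limit Theorems for Stochastic Processes*, Chapter IV, Springer, 2003.

[18] L. Devroye, A. Mehrabian, T. Reddad, *The Minimax Learning Rates of Normal and Ising Undirected Graphical Models*, Electronic J. Statistics 14, 2020.

[19] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao, *Statistical Algorithms and a Lower Bound for Detecting Planted Cliques*, J. ACM 64, 2017.
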